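# EXACT MINIMAX ERROR EXPONENTS FOR FIXED-BUDGET CLUSTERING AND IDENTIFICATION UNDER SYMMETRIC QUERY NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner must identify a partition of $N$ items from $T$ adaptive, noisy same-cluster queries. The optimal decay rate of its posterior error is known, but that rate does not control the probability of returning a wrong partition. We determine the minimax exponent of this probability exactly, for every $N$ and every family of candidate partitions, when each response is wrong with probability at most $\varepsilon<1/2$. The exponent is
$$-\log\left[(1-\varepsilon)^{1-1/\tau}\varepsilon^{1/\tau}+\varepsilon^{1-1/\tau}(1-\varepsilon)^{1/\tau}\right],$$
where $\tau$ is a fractional covering number of the family. The formula holds for every finite hypothesis class with binary queries, and a deterministic algorithm attains it without knowing $\varepsilon$. For exactly $k$ clusters, $2\le k<N$, we obtain $\tau=\max\{N/2+1,\binom{k+1}2\}$, and the algorithm runs in polynomial time. The main tool converts horizon-free strategies against adversarial lies into algorithms for random noise with no loss in the exponent. It also gives the exact exponent for computing any nonconstant total Boolean function under symmetric noise, and for unrestricted clustering with known unequal error rates when $N$ exceeds an explicit threshold.

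## 1 INTRODUCTION

Many clustering tasks are carried out by asking annotators whether two items belong together (Mazumdar & Saha, 2017; Chen et al., 2023). The answers are unreliable, and their number is often fixed in advance. The basic question is then how small the probability of a wrong partition can be made.

Two neighboring questions have sharp answers. Teo et al. (2026) characterize the expected number of queries needed at a vanishing error level. Anonymous (2027), following Russo (2020) and Li et al. (2024), determines the optimal almost-sure exponent of the posterior mass on wrong partitions. Both answers are the value of one max–min Kullback–Leibler (KL) allocation problem. However, the error probability is governed by rare histories, which an almost-sure statement ignores. Anonymous (2027) names the frequentist error as the fixed-budget objective. That paper leaves open both its characterization and its relation to the posterior exponent.

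The obstacle is not specific to clustering. Nitinawarat et al. (2013) describe the optimal fixed-budget exponent of adaptive testing as hard to characterize even for three hypotheses. General descriptions now exist, as a limit of games with a growing number of batches (Komiyama et al., 2022) and through a Hamilton–Jacobi equation with one variable per hypothesis (Vijayan, 2025). Neither provides a formula or an efficient optimal algorithm. In clustering, the second would need one variable for every partition.

We solve the problem for all hypothesis classes with binary queries and symmetric noise. The answer separates into a function of the noise alone, evaluated at a number that depends on the class alone. The paper makes four contributions.

- **The exact minimax exponent.** We prove lower and upper bounds, valid at every budget, whose logarithms differ by $O(\sqrt T)$. The upper bound allows the error rate to be unknown and to vary below $\varepsilon$ with the query and the history.
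- **The relation to posterior exponents.** For known symmetric noise, the worst-case posterior exponent gives an explicit upper bound on the frequentist exponent. We characterize when equality holds. With optimal covering weights, our algorithm attains the posterior benchmark at every instance and the minimax frequentist exponent together.
- **A lossless conversion from lies to noise.** Under symmetric noise, the best horizon-free exponent of every nontrivial finite binary-query task is one fixed function of the fraction of lies that a horizon-free strategy can tolerate. For total Boolean functions we also determine the fixed-budget exponent.
- **Closed forms for clustering.** We evaluate the exponent for all partitions, exactly $k$ clusters, at most $k$ clusters, and the merge/split neighborhood of any partition of $N\ge4$ items. For all partitions we also treat known unequal error rates, provided $N$ is large enough.

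## 2 PROBLEM SETTING

Let $\mathcal I$ be a set of $K$ queries, and let $\mathcal X\subseteq\{0,1\}^{\mathcal I}$ be a known family with at least two members. In clustering, $\mathcal I$ consists of the $\binom N2$ pairs, and $x_e=1$ when partition $x$ puts pair $e$ together. A *pattern* is any $z\in\{0,1\}^{\mathcal I}$, whether or not it lies in $\mathcal X$. Write $D(x,z):=\{e:x_e\ne z_e\}$. For $\lambda\in\mathbb R_+^{\mathcal I}$, let $\lambda(S):=\sum_{e\in S}\lambda_e$ and $|\lambda|:=\lambda(\mathcal I)$.

An unknown $x^*\in\mathcal X$ is fixed. In round $t\le T$ the learner chooses $I_t\in\mathcal I$, adaptively and possibly at random, and observes $Y_t\in\{0,1\}$. It then returns $\widehat x$.

Let $0<q<1/2<p<1$. The responses are *$(p,q)$-reliable* if, given the past and $I_t$, the probability of $Y_t=1$ is at least $p$ when $x^*_{I_t}=1$ and at most $q$ otherwise. Let $\mathbb P_x$ be the law in which $x^*=x$ and these probabilities equal $p$ and $q$. The minimax error is
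$$P_T^*:=\inf_{\text{algorithms}}\ \max_{x\in\mathcal X}\mathbb P_x(\widehat x\ne x).$$
The *exponent* of an algorithm at $x$ is $\liminf_T-T^{-1}\log\mathbb P_x(\widehat x\ne x)$.

Except in Lemma 2 and Theorem 6, we take $(p,q)=(1-\varepsilon,\varepsilon)$ and say that reliable responses have *noise at most $\varepsilon$*. This covers the model of Anonymous (2027), with unknown parameters $(p^*,q^*)$, whenever $\max\{1-p^*,q^*\}\le\varepsilon$.

**The noise function.** Let $d$ be the Bernoulli KL divergence, and define
$$\Lambda(\beta):=-\log\left[p^{1-\beta}q^\beta+(1-p)^{1-\beta}(1-q)^\beta\right],\qquad L:=\max\left\{\log\frac pq,\log\frac{1-q}{1-p}\right\}.$$
The function $\Lambda$ is strictly concave and vanishes at $0$ and $1$. In the symmetric case we write $\Lambda_\varepsilon$. Then $\Lambda_\varepsilon(\beta)=\Lambda_\varepsilon(1-\beta)$ and $\Lambda_\varepsilon'(0)=(1-2\varepsilon)L=d(\varepsilon,1-\varepsilon)$.

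**The covering number.** A *profile* assigns a number $a_x>0$ to each $x\in\mathcal X$. Put $a_z:=0$ for $z\notin\mathcal X$. A *certificate* at $z$ is a vector $\lambda\ge0$ with $\lambda(D(x,z))\ge a_x$ for all $x\in\mathcal X\setminus\{z\}$. Define
$$H_a(z):=\min\{|\lambda|:\lambda\text{ is a certificate at }z\},\qquad \tau(a):=\max_{z\in\{0,1\}^{\mathcal I}}\,[H_a(z)+a_z].$$
Both quantities are homogeneous in $a$. For the profile $a\equiv1$ we write $H(z)$ and
$$\tau_{\mathcal X}:=\max_z\,[H(z)+\mathbf 1\{z\in\mathcal X\}]\ \ge 2. \tag{1}$$
At a member, $H$ is the cost of excluding all other members. At any other pattern, it is the cost of excluding the whole family.

## 3 ALGORITHM

Algorithm 1 keeps a counter $\rho_e$ for each query. It samples until every counter is far from zero and passes their signs to a *rule*. The rule returns a vector in $[0,1]^{\mathcal I}$, which is *debited* by moving the counters toward zero. A response $y$ adds
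$$\xi(y):=\frac1L\log\frac{p^y(1-p)^{1-y}}{q^y(1-q)^{1-y}}\in[-1,1]$$
to its counter. In the symmetric case $\xi(y)=2y-1$, so the algorithm does not use $\varepsilon$.

> **Algorithm 1** Counters with a barrier
>
> **Require:** budget $T$, a rule, and a barrier $b>0$ (by default $b=\sqrt{T/K}$).
>
> 1. Set $\rho_e\leftarrow0$ for all $e$.
> 2. For $t=1,\dots,T$:
>    - Query the first $e$ with $|\rho_e|<b+1$, and add $\xi(Y_t)$ to $\rho_e$.
>    - While $|\rho_e|\ge b+1$ for all $e$: set $z_e\leftarrow\mathbf 1\{\rho_e>0\}$, obtain $\lambda\leftarrow\mathrm{Rule}(z)$, and move each $\rho_e$ toward zero by $\lambda_e$.
> 3. Return the rule's current output.

**The leader rule.** Let $a\in(0,1/2]^{\mathcal X}$ satisfy $\tau(a)\le1$. Scaling up if necessary, choose at each $z$ a certificate $\lambda^z$ with $|\lambda^z|=1-a_z$. Algorithm 2 maintains a leader $c$ and a reserve $R$. The reserve is the amount of contrary evidence required before the leader may be replaced.

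> **Algorithm 2** Leader rule
>
> **State:** the output $c\in\mathcal X$, initially arbitrary, and $R$, initially $0$. **Input:** a pattern $z$.
>
> 1. If $R>0$ and $z\ne c$: choose $e\in D(c,z)$, set $h\leftarrow\min\{1,R\}$ and $R\leftarrow R-h$, and return weight $h$ on $e$.
> 2. Otherwise: if $z\in\mathcal X$, set $c\leftarrow z$ and $R\leftarrow R+a_z$. Whether or not $z\in\mathcal X$, return $\lambda^z$.

An inconsistent pattern is handled by its own certificate, so no projection onto partitions is needed.

**Accounting.** Let $n$ be the total debit, and let $n_j$ be the part taken from counters with $z_e=j$. Let $\ell(x)$ be the sum of $\lambda(D(x,z))$ over all calls, that is, the debit contradicting $x$.

Every counter stays in $[-b-2,b+2]$, and a counter being debited has absolute value at least $b$. A query raises $\sum_e|\rho_e|$ by at most one, so $n\le T$. Step 2 of the leader rule debits at least $1/2$, and step 1 either debits $1$ or empties the reserve. Hence there are $O(T)$ calls.

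## 4 THEORETICAL GUARANTEES

Throughout, $r_T:=2(1+L)(\sqrt{KT}+K)$.

**Theorem 1 (Error lower bound).** *Let $a$ be a profile with $\tau(a)\ge1$, and let $\beta\in[0,1/2]$. For every $\varepsilon$, $T$ and algorithm, some $x\in\mathcal X$ satisfies*
$$\mathbb P_x(\widehat x\ne x)\ge\exp\left\{-T\left[\Lambda_\varepsilon(\beta)+\Lambda_\varepsilon'(\beta)(a_x-\beta)\right]-r_T\right\}.$$

**Theorem 2 (Error upper bound).** *Let $a\in(0,1/2]^{\mathcal X}$ satisfy $\tau(a)\le1$. For every $x^*$, $T$ and response law with noise at most $\varepsilon$, Algorithm 1 with the leader rule satisfies*
$$\mathbb P(\widehat x\ne x^*)\le\exp\{-T\Lambda_\varepsilon(a_{x^*})+r_T\}.$$

The lower bound involves a tangent of the curve in the upper bound. The two meet when the profile is constant.

**Theorem 3 (Exact exponent).** *Consider any finite family $\mathcal X$ under symmetric noise.*

*(a) For all $\varepsilon$ and $T$,*
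$$\left|\log P_T^*+T\,\Lambda_\varepsilon(1/\tau_{\mathcal X})\right|\le r_T.$$
*The minimax exponent is therefore $E^*=\Lambda_\varepsilon(1/\tau_{\mathcal X})$. Algorithms 1–2 with $a\equiv1/\tau_{\mathcal X}$ attain it for all $\varepsilon$ at once.*

*(b) Let $a\in(0,1/2]^{\mathcal X}$. If $\tau(a)\le1$, one algorithm has exponent at least $\Lambda_\varepsilon(a_x)$ at every $x$ and every $\varepsilon$. If $\tau(a)>1$, then for all small enough $\varepsilon$ no algorithm attains all these exponents, even if it knows $\varepsilon$.*

When $\varepsilon$ is known, the max–min KL benchmark of Anonymous (2027) becomes
$$\Gamma(x):=\max_{|\lambda|=1}\ \min_{y\in\mathcal X\setminus\{x\}}d(\varepsilon,1-\varepsilon)\,\lambda(D(x,y))=\frac{\Lambda_\varepsilon'(0)}{H(x)}.$$

**Corollary 1 (Posterior and frequentist exponents).** *Let the noise be symmetric and known, and put $\Gamma:=\min_{x\in\mathcal X}\Gamma(x)$.*

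*(a) We have*
$$E^*\le\Lambda_\varepsilon\!\left(\frac{\Gamma}{\Gamma+\Lambda_\varepsilon'(0)}\right)<\Gamma. \tag{2}$$
*The first inequality is an equality if and only if $H(z)\le1+\max_{x\in\mathcal X}H(x)$ for every $z\notin\mathcal X$.*

*(b) Suppose the algorithm of Theorem 3(a) uses multiples of minimum-mass certificates at members. Under each $\mathbb P_x$ and for any fixed positive prior, its posterior error mass is almost surely at most $e^{-T\Gamma(x)+o(T)}$.*

The frequentist problem thus has two costs that the posterior exponent misses. Budget must be reserved to overturn a wrong leader, which is the indicator in (1). The learner must also cope with responses that fit no member, which is why (1) ranges over all patterns.

The method extends beyond identification. For a nonconstant function $f$ on $\mathcal X$, let $H_f(z)$ be the least $|\lambda|$ such that $\lambda(D(x,z))\ge1$ for all $x\in\mathcal X$ with $f(x)\ne f(z)$. If $z\notin\mathcal X$, the constraint is imposed for all $x\in\mathcal X$.

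More generally, a *task* assigns to each $x$ a nonempty set of correct outputs, with no output correct for every $x$. Approximate clustering is an example. A procedure is *horizon-free* if it does not know $T$ and gives an output after every query.

Say that a deterministic horizon-free questioner *tolerates* $\alpha\in[0,1/2]$ if some $t_0$ has the following property. For every answer sequence and every $t\ge t_0$, the output at time $t$ is correct for each $x$ contradicted by at most $\alpha t$ of the first $t$ answers. Let $\alpha_\infty$ be the supremum of the tolerable fractions.

**Theorem 4 (Other tasks).** *Under symmetric noise, the following hold for every $\varepsilon$.*

*(a) Suppose $h_f:=\max_zH_f(z)$ is attained at a member of $\mathcal X$. The minimax error $P_T^*(f)$ for computing $f(x^*)$ satisfies*
$$\left|\log P^*_T(f)+T\Lambda_\varepsilon\!\left(\tfrac1{h_f+1}\right)\right|\le r_T.$$

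*(b) For every task, the supremum of the worst-case exponents of horizon-free algorithms is $\Lambda_\varepsilon(\alpha_\infty)$.*

The hypothesis of (a) is automatic when $\mathcal X=\{0,1\}^K$. In that case $h_f$ is the fractional certificate complexity of $f$, which equals its fractional block sensitivity (Aaronson, 2008; Tal, 2013).

## 5 PROOF SKETCH OF THE ERROR UPPER BOUND

The proof has a deterministic part and a probabilistic part. Both lemmas are proved in Appendix B.

**Lemma 1 (Leader invariant).** *Under the leader rule, $\ell(x)\ge a_xn$ for every $x\in\mathcal X\setminus\{c\}$, at all times.*

**Lemma 2 (Conversion).** *Let $\alpha_0,\alpha_1\ge0$ satisfy $\alpha_0+\alpha_1\le1$ and $\Lambda(\alpha_1)=\Lambda(1-\alpha_0)=s$. Run Algorithm 1 on $(p,q)$-reliable responses, with any $b>0$ and any rule for which the inner loop terminates. For every $u\ge0$, at the end of round $T$,*
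$$\mathbb P\big(\ell(x^*)\ge\alpha_0n_0+\alpha_1n_1-u\big)\le\exp\left\{-sT+\frac Tb+KL(b+2)+K\log2+Lu\right\}.$$

To see why Lemma 2 holds, take symmetric noise and orient each counter so that correct answers increase it. Consider
$$\psi(\rho)=e^{-\alpha L\rho}+e^{-(1-\alpha)L\rho}.$$
Since $\Lambda_\varepsilon(\alpha)=\Lambda_\varepsilon(1-\alpha)$, a query shrinks both terms in expectation by the same factor $e^{-\Lambda_\varepsilon(\alpha)}$.

At the correct barrier the first term dominates, and a unit debit multiplies $\psi$ by about $e^{\alpha L}$. At the wrong barrier the second term dominates, and the factor is about $e^{\alpha L-L}$. Together the debits multiply $\prod_e\psi(\rho_e)$ by about $e^{L(\alpha n-\ell(x^*))}$, which is at most one when $\ell(x^*)\ge\alpha n$.

The counters are bounded, so the product ends near where it began. On this event the queries have therefore failed to shrink it, which has probability at most about $e^{-T\Lambda_\varepsilon(\alpha)}$.

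*Proof of Theorem 2.* By Lemma 1, an error implies $\ell(x^*)\ge a_{x^*}n$. Apply Lemma 2 with $\alpha_0=\alpha_1=a_{x^*}$ and $u=0$. For $b=\sqrt{T/K}$ the remainder is $(1+L)\sqrt{KT}+K(2L+\log2)\le r_T$. □

## 6 EXPONENTS FOR CLUSTERING

### 6.1 SYMMETRIC NOISE

**Theorem 5 (Clustering families).** *The covering number takes the following values. In each case the exponent $\Lambda_\varepsilon(1/\tau_{\mathcal X})$ is attained with $O(N^3T)$ arithmetic operations.*

| Family $\mathcal X$ | $\tau_{\mathcal X}$ |
|---|---|
| All partitions, $N\ge2$ | $\binom N2+1$ |
| Exactly $k$ clusters, $2\le k<N$ | $\max\{\binom{k+1}2,\ \frac N2+1\}$ |
| At most $k$ clusters, $2\le k<N$ | $\max\{\binom{k+1}2,\ \binom k2+\frac{N-k}2+1\}$ |
| A partition with $M$ clusters, $m$ of them singletons, together with its single merges and two-way splits, $N\ge4$ | $\binom M2+\frac{N-m}2+1$ |

The last row gives the local minimax exponent at each instance. Take two clusters of three items and $\varepsilon=0.4$, an instance simulated by Anonymous (2027). Its local exponent is $\Lambda_{0.4}(1/5)\approx0.0130$, while $\Gamma(x)\approx0.0203$.

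The second row exhibits a transition. For $N\ge2k$, the proof gives $\Gamma=2\Lambda_\varepsilon'(0)/N$, whatever the value of $k$. Equality holds in (2) exactly when $k(k+1)\le N+2$. Beyond that point, the hardest responses are those suggesting $k+1$ clusters. At $k=N/2$ and fixed $\varepsilon$, the worst-case posterior exponent overstates the frequentist one by a factor asymptotic to $N/4$.

### 6.2 UNEQUAL ERROR RATES

Let $C:=\max_\beta\Lambda(\beta)$ be the Chernoff information. For $s\in[0,C]$, write the two solutions of $\Lambda(\beta)=s$ as $\alpha_1(s)\le1-\alpha_0(s)$.

**Theorem 6 (Known unequal rates).** *Let $\mathcal X$ contain all partitions, let $0<q<1/2<p<1$ be known, and suppose $N\ge2d(q,p)/C$. Then $-T^{-1}\log P_T^*$ converges to the unique solution $s$ of*
$$\binom N2\alpha_0(s)+\alpha_1(s)=1.$$
*One algorithm attains this exponent under all $(p,q)$-reliable responses.*

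## 7 COMPARISON TO RELATED WORKS

The closest exact result is Berlekamp's (1964) zero-rate exponent $\Lambda_\varepsilon(1/3)$ for the binary symmetric channel with feedback. The corresponding threshold for adversarial lies is $1/3$ (see also Spencer & Winkler, 1992). Those results allow arbitrary questions. Their three-message case is $\mathcal X=\{100,010,001\}$, for which $\tau_{\mathcal X}=3$. Up to relabeling responses, this is also the sensor example of Nitinawarat et al. (2013). Theorem 3 treats every restriction on the questions, and so evaluates the games of Komiyama et al. (2022) and Vijayan (2025) for this class of models. We know of no earlier exact formula in this generality.

Degenne (2023) shows that fixed-budget bandit problems can lack an exponent that is optimal at all instances together. This is why we state optimality over a family or for a profile. Balagopalan et al. (2026) transfer fixed-confidence guarantees to fixed budgets up to logarithmic factors. Work on noisy decision trees (Feige et al., 1994; Gu et al., 2026) mainly concerns growing input size, whereas we fix the problem and let the budget grow.

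Several ingredients have precedents.

- The number $\max_zH(z)$ is a fractional relative of the extended teaching dimension of Hegedűs (1995).
- The reserve adapts the majority-vote counter of Boyer & Moore (1991).
- Random-walk repetition of noisy queries is classical. Storing evidence before using it appears in the delayed tracking of Komiyama et al. (2022).
- The reduction to merges and splits is due to Teo et al. (2026).
- DePavia et al. (2023) study partitions under adversarial lies. Their lower bound uses the late switch to a runner-up that appears in Lemma 3, and a degree count like (7).

The step that makes the stochastic exponent exact is Lemma 2, which we have not found in earlier work.

## 8 CONCLUSIONS AND FUTURE WORK

For identification with binary queries and symmetric noise, the minimax fixed-budget exponent is $\Lambda_\varepsilon(1/\tau_{\mathcal X})$. The formula shows which costs the posterior exponent omits, and it can be evaluated and attained efficiently for the standard clustering families.

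Three problems remain. At a given asymmetric pair $(p^*,q^*)$, Theorem 2 applies with $\varepsilon=\max\{1-p^*,q^*\}$, but we prove an exact asymmetric exponent only in the setting of Theorem 6. At a fixed $\varepsilon$, Theorems 1 and 2 leave a gap for nonconstant profiles. Finally, the remainder $r_T$ is significant at moderate budgets, and we have not optimized it.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## REFERENCES

S. Aaronson. Quantum certificate complexity. *Journal of Computer and System Sciences*, 74(3), 2008.

Anonymous. Optimal posterior sampling for fixed-budget cluster identification through pairwise observations. Under review at *ICLR*, 2027.

K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

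E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

R. S. Boyer and J S. Moore. MJRTY: A fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

Y. Chen, R. Korlakai Vinayak, and B. Hassibi. Crowdsourced clustering via active querying: Practical algorithm with theoretical guarantees. In *HCOMP*, 2023.

R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

A. F. DePavia, O. Medrano Martín del Campo, and E. Tani. Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402, 2023.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

D. Gale and F. M. Stewart. Infinite games with perfect information. In *Contributions to the Theory of Games II*, 1953.

Y. Gu, X. Li, and Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

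T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

Z. Li, K. Jamieson, and L. Jain. Optimal exploration is no harder than Thompson sampling. In *AISTATS*, 2024.

A. Mazumdar and B. Saha. Clustering with noisy queries. In *NeurIPS*, 2017.

S. Nitinawarat, G. K. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10), 2013.

D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6), 2020.

J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1(1), 1992.

A. Tal. Properties and applications of Boolean function composition. In *ITCS*, 2013.

R. S. Y. Teo, P. N. Karthik, R. Korlakai Vinayak, and V. Y. F. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.

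S. Vijayan. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014, 2025.

## A PROOF OF THE ERROR LOWER BOUND

We first construct deterministic answers that keep two members plausible. We then add noise to them and change measure.

### A.1 TWO SURVIVORS (LEMMA 3)

Let $w_t(x)$ be the number of the first $t$ deterministic answers that contradict $x$.

**Lemma 3 (Two survivors).** *Suppose $H_a(z)+a_z\ge1$. There is a deterministic way to answer $T$ queries online such that, for every query sequence, two distinct members $x$ satisfy $w_T(x)\le a_xT+1$. If $z\in\mathcal X$, one of them is $z$.*

*Proof.* Call $x$ alive at time $t$ if $w_t(x)\le a_xT$. Answer according to $z$ for as long as doing so leaves at least two members alive. If this lasts $T$ rounds, we are done, since $z$ is never contradicted.

Otherwise, for some $t<T$, answering query $t+1$ according to $z$ would leave at most one member alive. Let $x$ be that member, or any member alive at time $t$ if none would remain. If $z\in\mathcal X$, then $x=z$. Choose $x'\ne x$ alive at time $t$, and answer queries $t+1,\dots,T$ according to $x'$. Then $x'$ stays alive, and
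$$w_T(x)\le w_t(x)+T-t.$$

Let $\nu_e$ count the occurrences of $e$ among the first $t+1$ queries. Every member $y\ne x$ has $\nu(D(y,z))>a_yT$.

If $z\in\mathcal X$, then $\nu/T$ is a certificate at $z$, so $t+1\ge(1-a_z)T$. Since $w_t(z)=0$, this gives $w_T(z)\le a_zT+1$.

If $z\notin\mathcal X$, add weight $a_xT-w_t(x)\ge0$ to $\nu$ at one element of $D(x,z)$. After division by $T$, the result is a certificate at $z$. Hence $t+1+a_xT-w_t(x)\ge T$, which gives $w_T(x)\le a_xT+1$. □

### A.2 PROOF OF THEOREM 1

**Step 1: an auxiliary response law.** Take $z$ attaining $\tau(a)$, and let $B_t$ be the answers of Lemma 3 to the learner's queries. Set $\eta:=\varepsilon e^{\beta L+\Lambda_\varepsilon(\beta)}$. Then
$$1-\eta=(1-\varepsilon)e^{-\beta L+\Lambda_\varepsilon(\beta)},\qquad\Lambda_\varepsilon'(\beta)=(1-2\eta)L\in[0,L].$$
Under $\mathbb Q$, let $Y_t$ be $B_t$ flipped independently with probability $\eta$. Put $\sigma_t=-1$ if a flip occurs and $\sigma_t=1$ otherwise.

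**Step 2: the likelihood ratio.** Write $\chi_t(x):=\mathbf 1\{B_t\ne x_{I_t}\}$. Checking the four values of $(\chi_t,\sigma_t)$ shows that round $t$ contributes $\Lambda_\varepsilon(\beta)+L(\chi_t(x)-\beta)\sigma_t$ to $\log(d\mathbb Q/d\mathbb P_x)$. On the first $t$ rounds, therefore,
$$\log\frac{d\mathbb Q}{d\mathbb P_x}=t\Lambda_\varepsilon(\beta)+\Lambda_\varepsilon'(\beta)\,(w_t(x)-\beta t)+LZ_t(x), \tag{3}$$
where
$$Z_t(x):=\sum_{i\le t}(\chi_i(x)-\beta)(\sigma_i-1+2\eta).$$
Each $\chi_i(x)$ is determined before $\sigma_i$ is drawn. Thus $Z_t(x)$ is a $\mathbb Q$-martingale whose increments have conditional range at most $2$. The Azuma–Hoeffding inequality gives
$$\mathbb Q(Z_t(x)>v)\le e^{-v^2/(2t)},\qquad v>0. \tag{4}$$

**Step 3: change of measure.** Take $v=2\sqrt{KT}$. Since $|\mathcal X|e^{-2K}\le1/2$, with $\mathbb Q$-probability at least $1/2$ all the $Z_T(x)$ are at most $v$. On that event, both survivors satisfy
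$$\log\frac{d\mathbb Q}{d\mathbb P_x}\le J_x:=T\left[\Lambda_\varepsilon(\beta)+\Lambda_\varepsilon'(\beta)(a_x-\beta)\right]+L+2L\sqrt{KT},$$
and the output is wrong for at least one of them. Consequently,
$$\frac12\le\sum_{x}\mathbb Q\left(\widehat x\ne x,\ \log\frac{d\mathbb Q}{d\mathbb P_x}\le J_x\right)\le\sum_xe^{J_x}\,\mathbb P_x(\widehat x\ne x). \tag{5}$$
Some term on the right is at least $1/(2|\mathcal X|)\ge e^{-2K}$. Finally, $2K+L+2L\sqrt{KT}\le r_T$. □

## B PROOF OF THE ERROR UPPER BOUND

### B.1 THE LEADER INVARIANT (LEMMA 1)

We show that every call preserves
$$\ell(x)\ge a_x(n+R)\quad(x\ne c),\qquad\ell(c)+R\ge a_c(n+R).$$
Both inequalities hold initially. Step 1 leaves $n+R$ and $\ell(c)+R$ unchanged, and it decreases no $\ell(x)$.

In step 2, either $z=c$ or $R=0$. When $R=0$, the inequalities say that $\ell(x)\ge a_xn$ for all members, so the leader may be changed freely. The step then raises $n+R$ by $|\lambda^z|+a_z=1$. Each member $x\ne z$ gains at least $a_x$ in $\ell(x)$. If $z\in\mathcal X$, then $c=z$ and $R$ gains $a_c$. This preserves both inequalities, and the lemma follows from $R\ge0$. □

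### B.2 THE CONVERSION (LEMMA 2)

**Step 1: queries.** Define
$$\psi_1(\rho):=e^{-\alpha_1L\rho}+e^{-(1-\alpha_0)L\rho},\qquad\psi_0(\rho):=e^{L\rho}\psi_1(\rho),\qquad\Psi:=\prod_e\psi_{x^*_e}(\rho_e).$$
By the definition of $\xi$,
$$\mathbb E_{Y\sim\mathrm{Ber}(p)}\,e^{-\beta L\xi(Y)}=\mathbb E_{Y\sim\mathrm{Ber}(q)}\,e^{(1-\beta)L\xi(Y)}=e^{-\Lambda(\beta)}.$$
Apply this at $\beta=\alpha_1$ and at $\beta=1-\alpha_0$. Under $\mathbb P_{x^*}$, a query then multiplies $\Psi$ by a factor $F_t$ with conditional mean $e^{-s}$.

The function $\psi_1$ is nonincreasing, $\psi_0$ is nondecreasing, and $\xi(1)>\xi(0)$. So the conditional mean is at most $e^{-s}$ under any reliable responses. Hence
$$\mathbb E\prod_{t\le T}F_t\le e^{-sT}. \tag{6}$$

**Step 2: debits.** Put $g:=1-\alpha_0-\alpha_1\ge0$. Differentiation gives
$$(\log\psi_j)'(\rho)=L\,[1-j-\varphi(\rho)],\qquad\varphi(\rho):=\alpha_1+\frac{g}{1+e^{gL\rho}}.$$
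Let $\delta:=g/(1+e^{gLb})$, so that $L\delta\le1/b$. Then $\varphi\le\alpha_1+\delta$ on $[b,\infty)$ and $\varphi\ge1-\alpha_0-\delta$ on $(-\infty,-b]$.

Consider a debit $h$ at a counter with $x_e^*=j$.

- If $z_e=1$, the counter decreases within $[b,\infty)$, and $\log\Psi$ changes by at most $-Lh(1-j-\alpha_1-\delta)$.
- If $z_e=0$, the counter increases within $(-\infty,-b]$, and $\log\Psi$ changes by at most $-Lh(j-\alpha_0-\delta)$.

Both bounds equal $-Lh(\mathbf 1\{z_e\ne x^*_e\}-\alpha_{z_e}-\delta)$. Since $n\le T$, all debits together change $\log\Psi$ by at most
$$-L\,[\ell(x^*)-\alpha_0n_0-\alpha_1n_1]+T/b.$$

**Step 3: conclusion.** Initially $\log\Psi=K\log2$. At the end $\log\Psi\ge-KL(b+2)$, because $|\rho_e|\le b+2$. The total change is $\sum_t\log F_t$ plus the change due to debits. On the event in the lemma, therefore,
$$\sum_{t\le T}\log F_t\ge-KL(b+2)-K\log2-Lu-T/b.$$
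Markov's inequality and (6) finish the proof. □

### B.3 PROOFS OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* For (a), apply Theorems 1 and 2 with $a_x=\beta=1/\tau_{\mathcal X}$.

The first claim of (b) is Theorem 2. For the second, apply Theorem 1 to $a/\tau(a)$ with $\beta=0$. Some member $x$ satisfies its conclusion at infinitely many budgets, so the exponent at $x$ is at most $La_x/\tau(a)$. On the other hand, $\Lambda_\varepsilon(a_x)\ge La_x-\log2$. As $\varepsilon\to0$ we have $L\to\infty$, and the latter quantity eventually exceeds the former for every $x$. □

*Proof of Corollary 1.* By (1), $\tau_{\mathcal X}\ge1+\Lambda_\varepsilon'(0)/\Gamma$, with equality exactly under the stated condition. Part (a) follows because $\Lambda_\varepsilon$ is strictly increasing on $[0,1/2]$ and $\Lambda_\varepsilon(\beta)\le\beta\Lambda_\varepsilon'(0)$.

For (b), score correct responses $+1$ and wrong responses $-1$, and orient the counters accordingly. If $S$ is a running score, then $e^{-LS}$ is a martingale. By Ville's inequality, the probability that some run of consecutive responses to one query has score at most $-b$ is at most $KTe^{-Lb}$.

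Off this event no oriented counter reaches $-(b+1)$. Indeed, until that first happens, debits leave the counters positive, so each counter is at least its score since its last debit or since the start. Every call therefore has $z=x$ and returns $\lambda^x$. This gives $\ell(y)\ge n/H(x)$ for all $y\ne x$.

The score of each query equals its debit plus its final counter. If $S_T$ is the total score, then $n\ge S_T-K(b+2)$. The log-likelihood ratio of $x$ to $y$ is $L$ times the score on $D(x,y)$, and is thus at least
$$L\left[\frac{S_T-K(b+2)}{H(x)}-K(b+2)\right].$$
By Hoeffding's inequality, $S_T\ge(1-2\varepsilon)T-T^{2/3}$ except with probability $e^{-T^{1/3}/2}$. Both exceptional probabilities are summable in $T$. Borel–Cantelli proves the claim under any coupling of the runs with different budgets. □

## C PROOF OF THEOREM 4

### C.1 FUNCTIONS

Put $\alpha:=1/(h_f+1)\le1/2$.

**Lower bound.** Let $z\in\mathcal X$ attain $h_f$. Apply Lemma 3 at $z$ to the family $\{z\}\cup\{x:f(x)\ne f(z)\}$ with constant profile $\alpha$. One survivor is $z$, so the survivors have different values of $f$. The argument of Appendix A.2 now applies with $\beta=\alpha$.

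**Upper bound.** Let $n_e^j$ be the debit taken at $e$ while $z_e=j$. Set $\ell_0:=\sum_e\min\{n_e^0,n_e^1\}$, so that $\ell_0\le\ell(x)$ for all $x$. The rule stores an output $v$, initially arbitrary, and acts as follows.

- If some $e$ has $n_e^{z_e}<n_e^{1-z_e}$, debit at $e$ the smaller of $1$ and this difference.
- Otherwise $\ell(z)=\ell_0$. Set $v\leftarrow f(z)$ if $z\in\mathcal X$. Then debit a minimizer for $H_f(z)$, scaled to mass one.

Between two queries at most $K$ calls debit less than one, so the inner loop terminates. We claim that
$$\alpha\ell_0+(1-\alpha)\ell(x)\ge\alpha n\qquad\text{whenever }f(x)\ne v.$$
The first action raises $\ell_0$ and $n$ equally. If the second action changes $v$, the claim for $x=z$ gives $\ell_0\ge\alpha n$, so the inequality holds for all members at that moment. The subsequent debit raises $n$ by one and each relevant $\ell(x)$ by at least $1/h_f=\alpha/(1-\alpha)$.

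This proves the claim. An error therefore implies $\ell(x^*)\ge\alpha n$, and Lemma 2 gives the bound. □

### C.2 HORIZON-FREE ALGORITHMS

**Attainability.** Take a questioner that tolerates $\alpha$ from time $t_0$ on. Let the rule debit one unit at the questioner's next query $e$, report the answer $z_e$ to it, and copy its output. An error implies $n<t_0$ or $\ell(x^*)>\alpha n$. In both cases $\ell(x^*)\ge\alpha n-t_0$.

With $b$ fixed, Algorithm 1 is horizon-free, and Lemma 2 gives exponent at least $\Lambda_\varepsilon(\alpha)-1/b$. Take the supremum over $b$ and over tolerable $\alpha$.

**Converse.** First suppose $\alpha_\infty<1/2$, and fix $\beta\in(\alpha_\infty,1/2)$ and $t_0$. Consider the game in which the responder wins if, at some $t\ge t_0$, no output is correct for all members with $w_t(x)\le\beta t$.

The questioner has no winning strategy, since $\beta$ is not tolerable. A perfect-information game in which one player's wins are all decided in finite time is determined (Gale & Stewart, 1953). So the responder has a winning strategy. Add noise to its answers as in Appendix A.2.

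Fix $\delta>0$. By (4), for large $t_0$ there is $\mathbb Q$-probability at least $1/2$ that $Z_t(x)\le\delta t$ for all $x$ and all $t\ge t_0$. At the winning time, the learner's output is wrong for some $x$ with $w_t(x)\le\beta t$. Equation (3) and the argument of (5) give
$$\sum_{t\ge t_0}\sum_xe^{t(\Lambda_\varepsilon(\beta)+L\delta)}\,\mathbb P_x(\text{error at time }t)\ge\frac12.$$
This holds for all large $t_0$, so the series diverges for some $x$. The exponent at that $x$ is at most $\Lambda_\varepsilon(\beta)+L\delta$. Let $\delta\downarrow0$ and $\beta\downarrow\alpha_\infty$.

If $\alpha_\infty=1/2$, use $\beta=1/2$ and any responder. Then $w_t$ drops out of (3). Every output is wrong for some member, so the same argument applies. □

## D PROOFS FOR CLUSTERING

### D.1 PROOF OF THEOREM 5

All certificates in this appendix refer to the profile $a\equiv1$.

**Basic certificates.** If $z$ is not a partition, it violates transitivity on some triple. Unit weights on the three pairs show that $H(z)\le3$.

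Suppose $z$ is a partition with $M$ clusters, of which $m$ are singletons. Put $U:=(N-m)/2$ and $V:=\binom M2$.

- Let $\lambda^{\rm in}$ put weight $1/(|A|-1)$ on each pair inside a cluster $A$. Its mass is $U$. Splitting $A$ separates at least $|A|-1$ pairs, so $\lambda^{\rm in}$ covers every partition that splits a cluster.
- Let $\lambda^{\rm out}$ put weight $1/(|A||B|)$ on each pair between clusters $A$ and $B$. Its mass is $V$, and it covers every strict coarsening.

Thus $H(z)\le U+V$. Equality holds if $\mathcal X$ contains every merge of two clusters of $z$ and every split of one item from a cluster. Indeed, the merge constraints force between-cluster mass at least $V$. Summing the $N-m$ single-item constraints counts each within-cluster pair twice, and so forces within-cluster mass at least $U$.

**All partitions.** Unit weights give $H(z)\le K$ at every pattern. Equality holds at the all-singleton partition, so $\tau_{\mathcal X}=K+1$.

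**Two facts for the $k$-cluster families.** If $M>k$, choose $k+1$ items from different clusters of $z$. Every member joins two of them, so $H(z)\le\binom{k+1}2$. Equality holds at $M=k+1$, because the merges are members with disjoint disagreement sets. This value is at least $3$, so patterns that are not partitions can be ignored.

Next let $M=k$, and suppose that moving any item to any other cluster gives a member. Let a certificate have within-cluster mass $W$ and between-cluster mass $W'$. For $i\in A$ and $B\ne A$, the weight between $i$ and $(A\setminus\{i\})\cup B$ is at least one. Averaging over $B$ and summing over $i$ gives
$$W+\frac{W'}{k-1}\ge\frac N2. \tag{7}$$

**Exactly $k$ clusters.** If $M\le k$, every member other than $z$ splits a cluster of $z$. Hence $\lambda^{\rm in}$ gives $H(z)\le N/2$. If $N\ge2k$, inequality (7) gives equality at any member without singletons. If $N<2k$, then $N/2+1<\binom{k+1}2$, and the formula again holds.

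**At most $k$ clusters.** Let $M=k$. The merges give $W'\ge\binom k2$, and (7) then yields
$$H(z)\ge\frac N2+\frac{k-2}{k-1}\binom k2=\binom k2+\frac{N-k}2.$$
For a matching certificate, add to $\lambda^{\rm out}$ the weight $1/|A|$ on each pair inside each cluster $A$. Coarsenings are covered by $\lambda^{\rm out}$.

Dividing $A$ into one item and the rest has weight $1-1/|A|\ge1/2$. Any other division separates at least $|A|$ pairs and has weight at least one. It remains to cover members that divide exactly one cluster $A$, and do so in the first way. This produces $k+1$ pieces, so the member joins two pieces from different clusters of $z$. The pairs between those pieces have weight at least $1/|A|$, as required.

If $M<k$, then $H(z)\le\binom{k-1}2+N/2$, which is no larger than the value at $M=k$.

**The neighborhood of a partition $x$.** Here $H(x)=U+V$, and $U+V\ge2$ because $N\ge4$. We bound $H(z)+\mathbf 1\{z\in\mathcal X\}$ by $H(x)+1$ for each $z\ne x$.

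If $z$ differs from $x$ on a between-cluster pair, that pair covers all members except one merge. The sum is then at most $2$. If $z$ differs from $x$ inside two clusters, then $z\notin\mathcal X$ and two pairs cover all members.

Otherwise $z$ differs from $x$ only inside one cluster $A$. Every member divides $A$ into at most two parts, and hence separates an even number of the pairs in each triple of $A$. If $z$ violates this on some triple, then $z\notin\mathcal X$ and $H(z)\le3$. If it does not, $z$ is a two-way split of $A$. Every other member then disagrees with $z$ on a nontrivial cut of $A$. Weight $1/(|A|-1)$ on the pairs of $A$ gives $H(z)\le|A|/2\le H(x)$.

Each certificate above can be found in $O(N^3)$ operations. Rescaled to mass $1-a_z$, it is a certificate for $a\equiv1/\tau_{\mathcal X}$. Since there are $O(T)$ calls, the running-time claim follows. □

### D.2 PROOF OF THEOREM 6

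**Step 1: the solution $s$.** Concavity and $\Lambda'(1)=-d(q,p)$ give $C<d(q,p)$, so $N\ge3$. The function $K\alpha_0+\alpha_1$ increases continuously and strictly on $[0,C]$, from $0$ to a value above $1$. Hence $s\in(0,C)$ is unique. From now on, $\alpha_0$ and $\alpha_1$ are evaluated at $s$.

Concavity also gives $\alpha_1C\le s\le\alpha_0d(q,p)$. By the assumption on $N$,
$$\alpha_1\le N\alpha_0/2. \tag{8}$$

**Step 2: attainability.** Use the leader rule with the unscaled certificates $\lambda^z=\lambda^{\rm in}+\lambda^{\rm out}$ at partitions, and unit weights on a violating triple elsewhere. In step 2 of the rule, increase $R$ by $1$ when $z\in\mathcal X$.

Let $\omega_z:=\alpha_1$ for the all-singleton partition, $\omega_z:=\max\{\alpha_0,\alpha_1\}$ for other partitions, and $\omega_z:=0$ otherwise. We claim that
$$\sum_e\lambda^z_e\,\alpha_{z_e}+\omega_z\le K\alpha_0+\alpha_1=1. \tag{9}$$
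This is an equality at the all-singleton partition. For a violating triple the left side is $2\alpha_1+\alpha_0$, and (8) suffices because $N/2\le K-1$.

Any other partition has $1\le U\le N-M$ and
$$K-V=\frac{(N-M)(N+M-1)}2\ge\frac{UN}2.$$
If $\alpha_1\ge\alpha_0$, inequality (8) gives $U\alpha_1\le(K-V)\alpha_0$. If $\alpha_1<\alpha_0$, the left side of (9) is at most $(U+V)\alpha_0+\alpha_1$. In both cases (9) follows.

Put $G:=\alpha_0n_0+\alpha_1n_1+\omega_cR$. Every call preserves $\ell(x)\ge G$ for $x\ne c$, and $\ell(c)+R\ge G$. In step 1 of the rule, $\alpha_{z_e}\le\omega_c$, so $G$ does not increase and no left side decreases. In step 2, the leader changes only when $R=0$. Then $G$ rises by at most one, by (9), and every left side rises by at least one.

An error thus implies $\ell(x^*)\ge\alpha_0n_0+\alpha_1n_1$. Lemma 2 bounds its probability by $e^{-sT+r_T}$.

**Step 3: converse.** Let $Q_\beta$ be the Bernoulli law proportional to $\mathrm{Ber}(p)^{1-\beta}\mathrm{Ber}(q)^\beta$. Its KL divergences from $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ are, respectively,
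$$\Lambda(\beta)-\beta\Lambda'(\beta)\qquad\text{and}\qquad\Lambda(\beta)+(1-\beta)\Lambda'(\beta).$$
Put $\mu_1:=\Lambda'(\alpha_1)>0$ and $\mu_0:=-\Lambda'(1-\alpha_0)>0$. Choose $\theta\in(0,1)$ with $\theta\mu_0\alpha_0=(1-\theta)\mu_1(1-\alpha_1)$.

Under $\mathbb Q$, draw the first $\lfloor\theta T\rfloor$ responses from $Q_{1-\alpha_0}$. Let $e$ be the first pair among those queried least often in these rounds, so that it was queried at most $\theta T/K$ times. Afterwards, answer $e$ from $Q_{\alpha_1}$ and all other pairs from $\mathrm{Ber}(q)$.

Let $x^0$ be the all-singleton partition, and let $x^e$ join only the pair $e$. For each, we sum the conditional means of the increments of $\log(d\mathbb Q/d\mathbb P_x)$. Second-phase queries other than $e$ contribute zero, and divergences are nonnegative. Up to $O(1)$, the sum for $x^0$ is at most
$$T\left[\theta(s-\alpha_0\mu_0)+(1-\theta)\big(s+(1-\alpha_1)\mu_1\big)\right]=sT.$$
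Up to $O(1)$, the sum for $x^e$ is at most
$$T\left[\theta\Big(s-\alpha_0\mu_0+\frac{\mu_0}K\Big)+(1-\theta)(s-\alpha_1\mu_1)\right]=sT+\theta\mu_0T\left(\frac1K-\frac{\alpha_0}{1-\alpha_1}\right)=sT.$$

For each of the $K+1$ fixed partitions that join at most one pair, the centered log-likelihood ratio is a $\mathbb Q$-martingale with bounded increments. With probability at least $1/2$, all of these martingales are $O(\sqrt T)$ at time $T$. The output is wrong for $x^0$ or for $x^e$, so the argument of (5) gives $P_T^*\ge e^{-sT-O(\sqrt T)}$. □
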